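# Location Statistics That Balance the Differential Matrix: From the Shapley Value to the Prekernel

Claude

*Autonomous unpublished manuscript*

Entry $(i,j)$ of the differential matrix of Pang et al. compares two mean utilities: one over coalitions containing $i$ but not $j$, and one over coalitions containing $j$ but not $i$. The Shapley value is the only efficient allocation whose subtraction from the game makes every entry vanish. We ask which statistics can replace the mean so that such an allocation still exists in every game, with the same statistic used for all numbers of players. Among monotone statistics that fix constants and commute with translations, these are exactly the exponential means $\beta^{-1}\log \mathrm E e^{\beta X}$ and their limits: the mean, the maximum, and the minimum. If the statistic also commutes with positive scaling, only the Shapley value, the prekernel, and the anti-prekernel remain. For the stratified matrix, the mean is the only such translation-equivariant statistic that works. For the unstratified matrix, replacing translation equivariance by strict monotonicity and weak continuity gives exactly the quasi-arithmetic means.

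CCS Concepts: • **Theory of computation → Solution concepts in game theory**

Additional Key Words and Phrases: Shapley value; Differential matrix; Prekernel

## 1 Introduction

The Shapley value [16] is a standard rule for dividing the utility of a coalition among its members, and is widely used to value data. Pang et al. [13] estimate it through the *differential matrix* of pairwise differences. For each ordered pair $(i,j)$, their algorithm keeps a *cell* that averages the utilities of sampled coalitions containing $i$ but not $j$. An entry of the matrix is the difference between two opposite cells.

Averaging is not the only way to summarize a cell. A median or a trimmed mean would resist a few failed training runs, and an upper tail average would emphasize the most productive coalitions. Each choice suggests an allocation rule. Subtract from the utility of each coalition the payments to its members, and require opposite cells to have equal summaries. We call an efficient allocation with this property *balanced*.

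Balance imposes $\binom n2$ equations on $n-1$ free variables, so one would not expect a solution. Yet the mean always has one, the Shapley value. So does the maximum, whose solutions form the prekernel [4, 11]. The median behaves differently.

**Example 1.1.** Take four players. Let $U(\{1\})=U(\{1,2,3\})=U(\{1,2,4\})=2$ and $U(\{1,3,4\})=-2$, and let all other utilities be zero. In each cell, coalitions of sizes $1,2,3$ have probabilities $1/3,1/6,1/3$ each. Suppose that $x$ balances the lower medians of $U(S)-\sum_{i\in S}x_i$.

Players 3 and 4 are interchangeable, so $x_3=x_4=c$. Cells $(1,2)$ and $(2,1)$ are uniform on three-term arithmetic progressions, with medians $-x_1-c$ and $-x_2-c$. Efficiency then gives $x_1=x_2=-c$. Cells $(1,3)$ and $(3,1)$ put mass at least $2/3$ on $2+c$ and $-c$, respectively. Hence $x=(1,1,-1,-1)$.

At this allocation, cell $(2,3)$ is uniform on the list $(-2,-1,-1,0,1,1)$, and cell $(3,2)$ is uniform on $(-1,-1,0,1,1,2)$. Their medians differ by one, so no balanced allocation exists. Upper and midpoint medians fail in the same way. □

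This failure concerns the exact cell distributions, so more samples cannot repair it. We therefore ask: **which statistics admit a balanced allocation in every game?** A *location statistic* is one that is monotone, fixes constants, and commutes with translations. We prove the following.

- A location statistic always admits a balanced allocation if and only if it is an exponential mean with parameter in $[-\infty,\infty]$. Every other one fails, for all sufficiently large $n$, on a monotone game with $n-2$ interchangeable players (Theorem 5.3).
- Among location statistics that commute with positive scaling, existence alone singles out the Shapley value, the prekernel, and the anti-prekernel (Corollary 5.4).
- Among strictly monotone, weakly continuous statistics, existence characterizes the quasi-arithmetic means (Theorem 5.5).
- If cells are summarized separately for each coalition size, the mean is the only location statistic that works (Theorem 5.6).

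Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 defines balanced allocations and gives the existence results. Section 5 establishes the converses, and Section 6 concludes. Proofs are in the appendix.

## 2 Related Work

In Shapley value estimation, Jia et al. [8] sampled pairwise differences by group testing. Pang et al. [13] introduced the differential matrix, with unstratified and stratified estimators. Later methods [6, 10] improve estimation of the same linear target. Our question concerns which targets the matrix can define.

In cooperative game theory, Davis and Maschler [4] compared two players through their maximal excesses, which led to the prekernel [11]. Charnes and Kortanek [3] studied minimizers of convex functions of the excesses, and the Shapley value arises from a weighted quadratic function [2]. Recent variants of the prekernel and prenucleolus modify the excess itself [5, 18].

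In the theory of means, the Kolmogorov–Nagumo–de Finetti theorem derives quasi-arithmetic means from an axiom on mixtures. The translation-equivariant ones are known to be arithmetic or exponential [7]. Mu et al. [12] proved that monotone statistics that are additive over independent sums are mixtures of exponential means. We assume neither a mixture axiom nor additivity. Our passage from a cancellation property to a linear representation follows a classical idea of measurement theory [9].

The closest works are [14, 15, 17]. Ruiz et al. [14, 15] replaced maximal excesses by averages and obtained the least square values, which include the Shapley value. Thus the parallel between the mean and the maximum is known. Yanovskaya [17] classified reduced games under structural axioms, together with the solutions consistent with them. Our theorems use no reduced games or consistency axiom. To our knowledge, they are the first converses to the existence results for pairwise balance: they recover the statistic from the solvability of the equations.

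## 3 Preliminaries

### 3.1 The Shapley Value and the Differential Matrix

A game on $N=\{1,\dots,n\}$, $n\ge2$, is a function $U:2^N\to\mathbb R$. For $x\in\mathbb R^n$, write $x(S)=\sum_{i\in S}x_i$. The allocation $x$ is **efficient** if $x(N)=U(N)-U(\emptyset)$. The **excess** of $S$ is $(U-x)(S)=U(S)-x(S)$. Players are **interchangeable** if swapping them leaves $U$ unchanged.

For $i\ne j$, let $S^k_{ij}$ be a uniform $k$-coalition containing $i$ but not $j$. Let $S_{ij}$ be obtained by also drawing $k$ uniformly from $\{1,\dots,n-1\}$. Each eligible $k$-coalition then has probability
$$\omega_k=\frac1{(n-1)\binom{n-2}{k-1}}.$$
The Shapley values satisfy [13, Theorem 5.1]
$$\mathcal{SV}_i-\mathcal{SV}_j=\mathrm E\,U(S_{ij})-\mathrm E\,U(S_{ji}).\tag{1}$$

### 3.2 Statistics

All random variables are bounded. We write $Q_X$ for the quantile function of $X$, extended to $[0,1]$ by its limits, and $X\preceq Y$ if $Q_X\le Q_Y$. A **statistic** is a real function $M$ of the law of $X$ such that $M(c)=c$ for constants and $M(X)\le M(Y)$ whenever $X\preceq Y$. We also apply $M$ and $Q$ to laws and densities. We consider two classes.

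- A **location statistic** satisfies $M(X+c)=M(X)+c$; compare [1].
- A **regular statistic** satisfies $M(X)<M(Y)$ whenever $X\preceq Y$ and the laws differ, and is continuous under convergence in law of uniformly bounded variables.

A location statistic satisfies $|M(X)-M(Y)|\le\|Q_X-Q_Y\|_\infty$. Hence both classes have the following property.

> **(R)** $M(X+c)>M(X)$ for $c>0$, and $M$ is continuous under uniform convergence of quantile functions.

For continuous, strictly increasing $w:\mathbb R\to\mathbb R$, the **quasi-arithmetic mean** $M_w(X)=w^{-1}(\mathrm E\,w(X))$ is regular. The **exponential means** are the location statistics
$$K_\beta(X)=\tfrac1\beta\log\mathrm E e^{\beta X},\qquad K_0=\mathrm E,\quad K_\infty=\max,\quad K_{-\infty}=\min,$$
where the maximum and minimum are taken over the support.

## 4 Balanced Allocations with a Differential Matrix

### 4.1 Intuition

The following informal picture explains why existence restricts $M$. Suppose that a coalition's utility has density $f$, $f'$, $g$, or $g'$ according as it contains only player 1, both players 1 and 2, only player 2, or neither. Three entries then make these comparisons.

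| Entry | First cell | Opposite cell |
|---|---|---|
| $(1,2)$ | $f$ | $g$ |
| $(2,3)$ | $(g+f')/2$ | $(g'+f)/2$ |
| $(1,3)$ | $(f+f')/2$ | $(g+g')/2$ |

If $f'-f=g'-g$, the second entry vanishes for every statistic. If also $M(f)=M(g)$, the zero allocation solves two of the equations. Were it the only candidate, the third equation would show that adding a common perturbation preserves ties.

The difficulty is that another allocation might solve all three equations, since payments change the shapes of the cell distributions. Our construction excludes this by controlling how utility depends on coalition size.

### 4.2 The Differential Matrix of a Statistic

**Definition 4.1.** The differential matrix of $U$ under $M$ has zero diagonal and entries
$$\Delta^M_{ij}(U)=M(U(S_{ij}))-M(U(S_{ji})).$$
An efficient allocation $x$ is **$M$-balanced** if $\Delta^M(U-x)=0$. □

By Equation 1, the only mean-balanced allocation is the Shapley value. With the usual normalization $U(\emptyset)=0$, the max-balanced allocations form the **prekernel**. The min-balanced allocations form the **anti-prekernel**, which is the negative of the prekernel of $-U$.

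**Property 1.** *Let $M$ be a location or regular statistic, and let $x$ be $M$-balanced for $U$.*

- *Covariance: $x+y$ is $M$-balanced for $U+y$, for every $y\in\mathbb R^n$.*
- *Swap bound: $|x_i-x_j|\le\max_{T\subseteq N\setminus\{i,j\}}|U(T\cup\{i\})-U(T\cup\{j\})|$. In particular, interchangeable players are paid equally.* □

### 4.3 From the Matrix to Allocations

The existence half of our classification is known in substance [3, 4, 15]. We include a proof for completeness.

**Theorem 4.2.** *For every quasi-arithmetic mean $M_w$, every game has exactly one $M_w$-balanced allocation. It is the efficient minimizer of*
$$\sum_{\emptyset\ne S\ne N}\omega_{|S|}\,W\big(U(S)-x(S)\big),\qquad W(z)=\int_0^z(w(t)-w(0))\,dt.$$
*Every game also has a max-balanced and a min-balanced allocation.* □

## 5 Theoretical Analysis

The converses for $\Delta^M$ need only a weak existence assumption. Call $M$ **solvable** if, for infinitely many $n$, every $n$-player game in which players $3,\dots,n$ are interchangeable has an $M$-balanced allocation.

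### 5.1 From Existence to Cancellation

Let $\mathcal C$ be the set of continuous probability densities $f$ on $\mathbb R$ for which $I(f)=\{f>0\}$ is a bounded open interval. Let $d(f,f')$ be $\|f-f'\|_\infty$ plus the larger distance between corresponding endpoints of $I(f)$ and $I(f')$.

**Lemma 5.1 (Cancellation).** *Let $M$ be a solvable location or regular statistic. Let $f,g\in\mathcal C$ with $I(f)\cap I(g)\neq\emptyset$, and let $J\subset I(g)$ be a compact interval. There is $\varepsilon>0$ with the following property. If $f'\in\mathcal C$, $d(f,f')<\varepsilon$, and $f'=f$ outside $J$, then $g'=g+f'-f$ belongs to $\mathcal C$, $I(g')=I(g)$, and*
$$\operatorname{sign}(M(f')-M(g'))=\operatorname{sign}(M(f)-M(g)).\qquad\square$$

The perturbation may move the endpoints of $I(f)$. This lets us handle statistics that depend on extreme values, such as the midrange.

**Lemma 5.2 (Linear representation).** *Let $M$ be as in Lemma 5.1, let $g\in\mathcal C$, and put $I=I(g)$. Let $\mathcal H$ be the space of continuous functions with integral zero and compact support in $I$, and let $\Omega=\{h\in\mathcal H:g+h>0\text{ on }I\}$. There is a nondecreasing $w:I\to\mathbb R$ such that, for all $h,h'\in\Omega$,*
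$$\operatorname{sign}\big(M(g+h)-M(g+h')\big)=\operatorname{sign}\int w\,(h-h').\qquad\square$$

### 5.2 Classification

**Theorem 5.3.** *For a location statistic $M$, the following are equivalent.*

1. *Every game has an $M$-balanced allocation.*
2. *$M$ is solvable.*
3. *$M=K_\beta$ for some $\beta\in[-\infty,\infty]$.*

*If these fail, then for every sufficiently large $n$ some monotone $n$-player game with $n-2$ interchangeable players has no $M$-balanced allocation.* □

A finite nonzero $\beta$ ties the rule to a unit of utility. Removing this dependence leaves three solutions.

**Corollary 5.4.** *Let $M$ be a solvable location statistic. If $M(aX)=aM(X)$ for all $a>0$, then $M$ is the mean, the maximum, or the minimum. If instead $M(-X)=-M(X)$, then $M$ is the mean.* □

In particular, all quantiles at levels in $(0,1)$, all proper trimmed means and tail averages, and the midrange fail. Without translation equivariance, existence still forces an expected-utility form within the regular class.

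**Theorem 5.5.** *For a regular statistic $M$, conditions 1 and 2 of Theorem 5.3 are each equivalent to $M$ being a quasi-arithmetic mean.* □

### 5.3 Stratification and Triangularity

The stratified algorithm of [13] summarizes each coalition size separately. Its analogue is
$$\bar\Delta^M_{ij}(U)=\frac1{n-1}\sum_{k=1}^{n-1}\Big[M(U(S^k_{ij}))-M(U(S^k_{ji}))\Big].$$
One could also try to read payment differences directly from $\Delta^M(U)$. This requires **triangularity**, meaning $\Delta^M_{ij}=\Delta^M_{il}-\Delta^M_{jl}$ for all $i,j,l$. Both routes lead only to the Shapley value.

**Theorem 5.6.** *For a location statistic $M$, the following are equivalent.*

1. *Every game has an efficient $x$ with $\bar\Delta^M(U-x)=0$.*
2. *$\Delta^M(U)$ is triangular for every game.*
3. *$M$ is the mean.* □

## 6 Conclusion

Among location statistics, the differential matrix can always be balanced only along one family, which runs from the anti-prekernel through the Shapley value to the prekernel. Stratification reduces this family to the Shapley value.

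Our converses use one statistic for arbitrarily large player sets and give no explicit bound on the smallest counterexample. The classification for fixed $n$ remains open and can differ: for $n=3$, the midpoint median of every cell equals its mean.

## A Proofs

We repeatedly use the following elementary fact.

**Lemma A.1.** *Suppose that $Y_m\to Y$ in law, the support of $Y$ is an interval $[a,b]$, and $a-o(1)\le Y_m\le b+o(1)$ with deterministic error terms. Then $Q_{Y_m}\to Q_Y$ uniformly.*

*Proof.* The function $Q_Y$ is continuous on $[0,1]$. Convergence in law gives pointwise convergence on $(0,1)$, and the bounds extend it to the endpoints. Monotone functions that converge pointwise to a continuous function on $[0,1]$ converge uniformly. □

Thus any $M$ satisfying (R) is continuous on $(\mathcal C,d)$. This space is path-connected: first match the intervals by an affine change of variable, then take convex combinations.

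### A.1 Proof of Property 1 and Theorem 4.2

Covariance holds because the excesses are unchanged. For the swap bound, couple $S_{ij}=T\cup\{i\}$ with $S_{ji}=T\cup\{j\}$. If the bound failed, one excess would always exceed the other by at least a positive constant. By (R), their statistics would differ.

The function $W$ is nonnegative, strictly convex, and tends to infinity in both directions. The singleton terms therefore make the objective strictly convex and coercive. Its unique efficient minimizer is characterized by the condition that
$$\sum_{S\ni i,\ S\neq N}\omega_{|S|}\big[w(U(S)-x(S))-w(0)\big]$$
does not depend on $i$. Subtracting the expressions for $i$ and $j$ cancels the coalitions containing both. What remains is $\mathrm E\,w((U-x)(S_{ij}))=\mathrm E\,w((U-x)(S_{ji}))$, which is balance.

This covers $K_\beta$ for finite $\beta$. By efficiency and the swap bound, these balanced allocations are bounded uniformly in $\beta$. On cell distributions,
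$$|K_\beta-\max|\le\beta^{-1}\log(1/\min_k\omega_k)\qquad(\beta>0).$$
Any limit point as $\beta\to\infty$ is therefore max-balanced. The minimum is symmetric. □

### A.2 Proof of Lemma 5.1

**Step 1: Constants.** Write $A^t$ for the closed $t$-neighborhood of a set $A$. Choose a nondegenerate compact interval $L\subset I(f)\cap I(g)$ and $r,c>0$ such that
$$f\ge3c\text{ on }L^{6r},\qquad g\ge3c\text{ on }L^{6r}\cup J^{6r}.$$
Let $\chi$ be the uniform density on $L$, and choose $\lambda\in(0,1/4]$ with $2\lambda\chi\le c$. Take $\varepsilon\le c\lambda/32$. Then $g'\in\mathcal C$ and $I(g')=I(g)$.

For $\varphi\in\{f,f',g,g'\}$ we have $\varphi-2\lambda\chi\ge c$ on $L^{6r}$. For $g$ and $g'$ this also holds on $J^{6r}$. Thus
$$\tilde\varphi=\frac{\varphi-2\lambda\chi}{1-2\lambda}$$
is a density with the same support as $\varphi$. By Lemma A.1, we can decrease $\varepsilon$ so that
$$\|Q_{\tilde f}-Q_{\tilde f'}\|_\infty\le\lambda r/4,\qquad\|Q_{\tilde g}-Q_{\tilde g'}\|_\infty\le\lambda r/4.\tag{2}$$

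Let $(f_1,g_1,f_2,g_2)$ be either $(f,g,f',g')$ or $(f',g',f,g)$. Put $\bar f=(f+f')/2$ and $\bar g=(g+g')/2$. It suffices to prove, for both choices, that
$$\operatorname{sign}(M(f_1)-M(g_1))=\operatorname{sign}(M(\bar f)-M(\bar g)).\tag{3}$$

**Step 2: The games.** Define four functions of $(p,t)\in[0,1]^2$. For $p\in[\lambda,1-\lambda]$, set
$$V_{10}=Q_{\tilde f_1}(t),\quad V_{11}=Q_{\tilde f_2}(t),\quad V_{01}=Q_{\tilde g_1}(t),\quad V_{00}=Q_{\tilde g_2}(t).$$
For other $p$, let all four equal $Q_\chi(t)$. Set $U_n(\emptyset)=U_n(N)=0$, and otherwise
$$U_n(S)=V_{ab}\big(k/n,\{k\sqrt2\}\big).$$
Here $k=|S|$, the braces denote the fractional part, and $a,b$ indicate the membership of players 1 and 2.

For infinitely many $n$ there is a balanced $x$. By Property 1, $x_3=\dots=x_n$, and $u_n=x_1-x_3$ and $v_n=x_2-x_3$ are bounded. By (2), $|v_n|\le\lambda r/4$. Pass to a subsequence with $u_n\to u$ and $v_n\to v$. Put $\sigma_n=u_n+v_n$ and $\sigma=u+v$. Efficiency gives $x_3=-\sigma_n/n$, so the excess is
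$$V_{ab}+\sigma_nk/n-au_n-bv_n.\tag{4}$$

In a cell $(i,j)$ with $i,j\in\{1,2,3\}$, let $P_n=k/n$ and $R_n=\{k\sqrt2\}$, and let $\xi_n$ indicate the third of these players. Then $\Pr(\xi_n=1\mid k)=(k-1)/(n-2)$. By equidistribution of $\{k\sqrt2\}$, the triple converges in law to $(P,R,\xi)$, where $P,R$ are independent and uniform on $[0,1]$, and $\Pr(\xi=1\mid P,R)=P$.

We will take limits of $M$ along variables of the following form: one of the $V_{ab}(P_n,R_n)$, selected by $\xi_n$, plus $\alpha_n+\gamma_nP_n+\theta_n\xi_n$. The coefficients will converge, with $|\gamma|+|\theta|\le3r$ in the limit. These variables converge in law because each $V_{ab}$ is almost everywhere continuous.

The support of the limit is the union of the closed images of six boxes, given by three ranges of $p$ and two values of $\xi$. The two middle images are intervals containing $L^{3r}+\alpha$, which contains the other four. So the support is an interval, and the finite-$n$ variables lie within $o(1)$ of it. Lemma A.1 and (R) therefore justify all such limits.

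**Step 3: Entry $(2,3)$ makes $v$ small.** Put $s=\min(|\sigma|,r)$. We claim that
$$|v|\le\lambda s/4.\tag{5}$$
This is already known if $|\sigma|\ge r$. Otherwise $\tau=|u|+|\sigma|\le3r$. In the limit, entry $(2,3)$ gives $M(Z'-v)=M(Z)$, where
$$Z=V_{\xi0}-\xi u+\sigma P,\qquad Z'=V_{\xi1}-\xi u+\sigma P.$$
Let $H(z)=\int_{-\infty}^z(f_2-f_1)=\int_{-\infty}^z(g_2-g_1)$. This function is $\varepsilon$-Lipschitz and vanishes outside $J$. The distribution functions satisfy
$$F_{Z'}(z)-F_Z(z)=\frac1{1-2\lambda}\int_\lambda^{1-\lambda}\big[pH(z+u-\sigma p)-(1-p)H(z-\sigma p)\big]dp.$$
Replacing both arguments of $H$ by $z$ makes the integral zero. Hence the difference has absolute value at most $\varepsilon\tau$. It also vanishes outside $J^{3r}$.

On $J^{5r}$, the density of $Z$ is at least
$$\int_\lambda^{1-\lambda}(1-p)\tilde g_2(z-\sigma p)\,dp\ge c/2.$$
With $\eta=2\varepsilon\tau/c\le r$, it follows that $Z-\eta\preceq Z'\preceq Z+\eta$. By (R),
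$$|v|\le\eta\le\frac\lambda{16}\big(2|\sigma|+|v|\big),$$
which implies (5).

**Step 4: The size term shifts every quantile.** Let $X$ be one of $V_{10},V_{01},V_{1\xi},V_{0\xi}$. Their densities are $f_1,g_1,\bar f,\bar g$, respectively. Let $\mathcal E$ be the event $P\notin[\lambda,1-\lambda]$. The part of the density of $X$ coming from $\mathcal E$ is at most $c$ and is supported on $L$. The part coming from its complement is at least $c$ on $L^r$.

Let $P^*$ be $P$ or $1-P$, and put $\rho=\lambda s/2$. Off $\mathcal E$ we have $sP^*\ge2\rho$, so
$$\Pr(X+sP^*\le z+\rho)\le\Pr(X\le z)+\Pr(\mathcal E,\ z<X\le z+\rho)-\Pr(\mathcal E^c,\ z-\rho<X\le z).$$
The second term on the right is zero unless $(z,z+\rho]$ meets $L$. In that case it is at most $c\rho$, and the subtracted term is at least $c\rho$. So the right side is at most $\Pr(X\le z)$. Applying the same argument to $-X$, we obtain
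$$X+sP^*\succeq X+\lambda s/2,\qquad X-sP^*\preceq X-\lambda s/2.\tag{6}$$

**Step 5: Entries $(1,2)$ and $(1,3)$.** Let $(X,Y)$ be $(V_{10},V_{01})$ or $(V_{1\xi},V_{0\xi})$, with finite-$n$ versions $X_n,Y_n$. By (4), the corresponding balance equation has the form
$$M\big(X_n+e_n-\sigma_n(1-P_n)\big)=M\big(Y_n+e_n'+\sigma_nP_n\big),$$
where the random terms satisfy $|e_n|,|e'_n|\le|v_n|$.

Suppose $\sigma>0$. Use monotonicity to replace $e_n,e'_n,\sigma_n$ by $|v_n|,-|v_n|,\min(\sigma_n,r)$, and pass to the limit:
$$M\big(X+|v|-s(1-P)\big)\ge M\big(Y-|v|+sP\big).$$
By (5), (6), and (R),
$$M(X)>M(X-\lambda s/4)\ge M(Y+\lambda s/4)>M(Y).$$
If $\sigma<0$, the reversed argument gives $M(X)<M(Y)$. If $\sigma=0$, then $v=0$ by (5), and the limit gives $M(X)=M(Y)$. Both signs in (3) therefore equal $\operatorname{sign}\sigma$. □

### A.3 Proof of Lemma 5.2

Write $\Psi(h)=M(g+h)$. The set $\Omega$ is convex and contains all sufficiently small multiples of each element of $\mathcal H$.

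Suppose $h_1,h_2,h_1+h,h_2+h\in\Omega$. By Lemma 5.1, the sign of $\Psi(h_1+th)-\Psi(h_2+th)$ is locally constant on $[0,1]$, and hence constant. Thus the sign of $\Psi(h_1)-\Psi(h_2)$ depends only on $h_1-h_2$.

For $e\in\mathcal H$, consider the continuous function $t\mapsto\Psi(te)$. The sign of an increment depends only on its length. If an increment of length $\delta>0$ vanishes, subdivision shows that all increments of length $\delta/m$ vanish, for every $m$. The function is then constant. Otherwise it is injective, hence strictly monotone. Let $\varsigma(e)\in\{-1,0,1\}$ be its direction. Subdividing the segment from $h'$ to $h$ gives
$$\operatorname{sign}(\Psi(h)-\Psi(h'))=\varsigma(h-h').$$

We have $\varsigma(te)=\operatorname{sign}(t)\varsigma(e)$. If $\varsigma(e)=0$, then $\Psi(te+te')=\Psi(te')$ for small $t$, so $\varsigma(e+e')=\varsigma(e')$. Hence $\mathcal H_0=\{\varsigma=0\}$ is a subspace. If $\mathcal H_0=\mathcal H$, take $w=0$.

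Otherwise choose $e_0$ with $\varsigma(e_0)=1$ and $\pm2e_0\in\Omega$. For any $e\in\mathcal H$ and small $t>0$, continuity gives
$$\Psi(te-e_0)<\Psi(0)<\Psi(te+e_0).$$
So $te+t'e_0\in\mathcal H_0$ for some $t'$. Thus $\mathcal H=\mathcal H_0\oplus\mathbb Re_0$, and $\varsigma=\operatorname{sign}\ell$ for a linear functional $\ell$.

For nonnegative $H\in C_c^1(I)$ and small $t>0$, we have $g-tH'\succeq g$. Therefore $H\mapsto\ell(-H')$ is a positive linear functional. Positivity bounds it in the supremum norm on each compact support, so it extends to $C_c(I)$. By the Riesz theorem, it is integration against $dw$ for a nondecreasing $w$. Every $h\in\mathcal H$ equals $-H'$ for some $H\in C_c^1(I)$, and integration by parts gives $\ell(h)=\int wh$. □

### A.4 Proof of Theorem 5.3

Theorem 4.2 gives $3\Rightarrow1$, and $1\Rightarrow2$ is immediate. The final assertion follows from the failure of 2 and covariance, since adding a large multiple of $|S|$ makes a game monotone.

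We prove $2\Rightarrow3$. Call $f\in\mathcal C$ **enclosed** if some $g\in\mathcal C$ has $M(g)=M(f)$ and $\overline{I(f)}\subset I(g)$.

**Step 1: Near an enclosed density, $M=K_\beta+\gamma$ for some finite $\beta,\gamma$.** Let $g$ enclose $f$. Choose a compact interval $J\subset I(g)$ whose interior contains $\overline{I(f)}$. By Lemma 5.1, $M(f')=M(g+f'-f)$ for all $f'$ in an open ball $\mathcal B$ around $f$. By Lemma 5.2,
$$M(f')=M(f'')\iff\int wf'=\int wf''\qquad(f',f''\in\mathcal B).\tag{7}$$

A slight dilation of $f$ gives $f^*\in\mathcal B$ with $I^*=I(f^*)\supset\overline{I(f)}$. Let $h\in C_c^\infty(I^*)$ satisfy $\int h=\int wh=0$. For small $\delta>0$, Equation 7 gives $M(f^*+\delta h)=M(f^*)$. Translating both densities preserves this equality. Applying (7) again gives $\int w(z)h(z-t)\,dz=0$ for small $t$. Differentiating at zero gives $\int w\,\frac{dh}{dz}=0$.

A linear functional that vanishes on the common kernel of two others is a linear combination of them. Hence $dw/dz=\alpha+\beta w$ as distributions on $I^*$. Almost everywhere on $I^*$, the function $w$ is therefore an affine function of $e^{\beta z}$, or of $z$ if $\beta=0$. By (7), densities in $\mathcal B$ supported in $I^*$ that have equal $K_\beta$ also have equal $M$.

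For $f'$ close to $f$, compare $f'$ with the translate of $f$ by $K_\beta(f')-K_\beta(f)$. This gives $M(f')=M(f)+K_\beta(f')-K_\beta(f)$, as claimed.

The pair $(\beta,\gamma)$ is unique on any nonempty open set. Indeed, for $H\in C_c^1(I(f))$, the derivative of $K_\beta$ at $f$ in direction $-H'$ is $\int He^{\beta z}/\int fe^{\beta z}$. These derivatives determine $\beta$.

**Step 2: If $M(f)\in I(f)$, then $f$ is enclosed.** A statistic lies between the endpoints of the support. We can therefore translate a sufficiently narrow density to obtain $f^0\in\mathcal C$ with $M(f^0)=M(f)$ and $\overline{I(f^0)}\subset I(f)$.

Let $f^0_t$ be its translate by $t$. For small $t>0$, Lemma 5.1 shows that $f^\pm=f+f^0_{\pm t}-f^0$ have interval $I(f)$ and statistics $M(f)\pm t$. Dilate both by the same factor, slightly larger than one, about the midpoint of $I(f)$. Their statistics remain on opposite sides of $M(f)$. Some convex combination of the dilated densities then encloses $f$.

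**Step 3: One formula holds on all of $\mathcal C$.** Suppose that $M(f)$ is an endpoint of $I(f)$ for every $f$. The sets $\{M=\max\}$ and $\{M=\min\}$ are closed and disjoint, so connectedness makes one of them all of $\mathcal C$.

Otherwise, Steps 1 and 2 give an enclosed $f$ near which $M=K_\beta+\gamma$. We use the following continuation principle.

> Consider a path starting at $f$. If every point of the path satisfying $M=K_\beta+\gamma$ is enclosed, then this identity holds along the whole path.

To see this, take the set of times at which the identity holds on a neighborhood in $\mathcal C$. It is nonempty and open. At a limit time, the identity holds at the point itself by continuity, so that point is enclosed. Step 1 gives a local formula there, and uniqueness makes it the same formula. The set is therefore also closed.

Let $X$ have density $f$, and follow the path $tX$ as $t$ decreases from 1 toward 0. By monotonicity, both
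$$\max(tX)-K_\beta(tX)=-K_\beta\big(t(X-\max X)\big)$$
and
$$K_\beta(tX)-\min(tX)=K_\beta\big(t(X-\min X)\big)$$
are nondecreasing in $t$. Whenever $M(tX)=K_\beta(tX)+\gamma$, the support of $tX-M(tX)$ thus lies in that of $X-M(X)$. A translate of the density enclosing $f$ then encloses $tX$. The principle applies, and letting $t\to0$ gives $\gamma=0$.

Now any $f'\in\mathcal C$ with $M(f')=K_\beta(f')$ has $M(f')\in I(f')$, and is enclosed by Step 2. The principle therefore applies to every path, and $M=K_\beta$ on $\mathcal C$.

**Step 4: Extension to all laws.** Suppose $M=K_\beta$ on $\mathcal C$, with $\beta\in[-\infty,\infty]$. Let $X$ have minimum $a$ and maximum $b>a$. With probability $\eta$, replace $X$ by a uniform point of $[X,b]$. Then add an independent variable whose density lies in $\mathcal C$ and has interval $(0,\eta)$.

The result $X_\eta\ge X$ has a density in $\mathcal C$ with interval $(a,b+\eta)$. As $\eta\to0$, its law and endpoints converge to those of $X$. Hence
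$$M(X)\le M(X_\eta)=K_\beta(X_\eta)\longrightarrow K_\beta(X).$$
The reflected construction gives the reverse inequality. □

### A.5 Proof of Corollary 5.4

For nonconstant $X$, the value $K_\beta(X)$ is strictly increasing in $\beta$, by Jensen's inequality. Also $K_\beta(aX)=aK_{a\beta}(X)$ for $a\ne0$. Taking $a=2$ forces $\beta\in\{0,\pm\infty\}$, and taking $a=-1$ forces $\beta=0$. □

### A.6 Proof of Theorem 5.5

By Theorem 4.2, it suffices to show that a solvable regular $M$ is quasi-arithmetic. Apply Lemma 5.2 with $I=(-B,B)$, where $B>1$. Strict monotonicity gives $\int H\,dw>0$ for every nonzero, nonnegative $H\in C_c^1(I)$. So $w$ is strictly increasing. At each jump, redefine $w$ as the average of its one-sided limits.

Choose continuous $\zeta_m:\mathbb R\to(0,1]$, each equal to 1 outside a compact subset of $I$, with $\theta_m=\int g\zeta_m\to0$. Let $\kappa_m$ be even smooth densities whose supports shrink to zero. For a law $\nu$ compactly supported in $I$, the densities
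$$g\zeta_m+(1-\theta_m)\,\nu*\kappa_m$$
eventually belong to $g+\Omega$ and converge in law to $\nu$. Moreover, $w*\kappa_m\to w$ pointwise and boundedly on compact subsets of $I$. Applying Lemma 5.2 to two such sequences gives
$$\int w\,d\nu>\int w\,d\nu'\ \Longrightarrow\ M(\nu)\ge M(\nu').$$
Comparing $\nu$ with point masses on either side of $z=M(\nu)$ yields
$$w(z-)\le\int w\,d\nu\le w(z+).$$

Suppose that $w$ jumps at $z_0$. Choose $a<z_0<b$ in $I$. Two different laws on $\{a,b\}$ have integrals strictly inside the jump, so both have statistic $z_0$. This contradicts strict monotonicity. Thus $w$ is continuous, and $M=M_w$ for laws compactly supported in $I$.

Normalize $w(0)=0$ and $w(1)=1$. If $w_1,w_2$ arise from different values of $B$, then $w_2\circ w_1^{-1}$ preserves convex combinations where it is defined. It is therefore affine, and hence the identity. These functions join to give the required $w$ on $\mathbb R$. □

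### A.7 Proof of Theorem 5.6

Equation 1 shows that the mean satisfies conditions 1 and 2. For the converses, we first show that either condition implies
$$M\big((f+g)/2\big)=\tfrac12M(f)+\tfrac12M(g)\tag{8}$$
for all $f,g\in\mathcal C$ with overlapping intervals. Write $\varphi=(f+g)/2$.

**Condition 1 implies (8).** For large $n$, put $k=\lfloor n/2\rfloor$, $q=\lfloor\sqrt n\rfloor$, and
$$R(S)=\sum_{l\in S,\ 3\le l\le q}2^{2-l}.$$
For $|S|=k$, let $U(S)=Q_g(R(S))$ if $S\cap\{1,2\}=\{2\}$, and $U(S)=Q_f(R(S))$ otherwise. Put $\delta_{ij}=M(U(S^k_{ij}))-M(U(S^k_{ji}))$. Set $U(\{i\})=-\delta_{in}$ for $i\le q$, and set all remaining utilities to zero.

Let $x$ be given by condition 1. The swap coupling shows that the interchangeable players $q+1,\dots,n$ are paid equally. Put $y_i=x_i-x_n$. For $i\le q$, the terms of $(n-1)\bar\Delta^M_{in}(U-x)$ are as follows.

- Size 1 contributes $-\delta_{in}-y_i$.
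- Size $k$ contributes $\delta_{in}-y_i$, with error at most $2q\|y\|_\infty$.
- Every other size contributes exactly $-y_i$, by the swap coupling.

Their sum is zero, so $(n-1)\|y\|_\infty\le2q\|y\|_\infty$. For large $n$ this forces $y=0$, and efficiency gives $x=0$. Entry $(1,2)$ now gives
$$\delta_{12}=\delta_{1n}-\delta_{2n}.$$

In each size-$k$ cell, the indicators of any fixed set of unconstrained players converge to independent fair bits. Thus $R(S)$ converges to a uniform variable independent of the membership of players 1 and 2. The utility laws in cells
$$(1,2),\ (2,1),\ (1,n),\ (n,1),\ (2,n),\ (n,2)$$
converge to $f,g,f,\varphi,\varphi,f$, respectively, and lie within the limiting supports. Lemma A.1 gives $M(f)-M(g)=2M(f)-2M(\varphi)$, which is (8).

**Condition 2 implies (8).** Use the same rule with $Q_f$ and $Q_g$ at every coalition size, now with $R(S)=\{|S|\sqrt2\}$. By the equidistribution argument in A.2, the six unstratified cells have the same limits as above. Triangularity for players $1,2,n$ and Lemma A.1 again give (8).

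**Equation 8 implies condition 3.** Let $X,Z$ be independent, with densities in $\mathcal C$. Let $Z_m$ be uniform on the points $Q_Z(l/2^m)$, $1\le l\le2^m$. For large $m$, the translates of $X$ by consecutive points have overlapping intervals. Merging neighboring translates in pairs and applying (8) repeatedly gives
$$M(X+Z_m)=M(X)+\mathrm EZ_m.$$
The variable $Z_m$ can be coupled uniformly within $o(1)$ of $Z$. Hence $M(X+Z)=M(X)+\mathrm EZ$. Exchanging $X$ and $Z$ shows that $M-\mathrm E$ is constant on $\mathcal C$. Densities with arbitrarily short support show that the constant is zero. Step 4 of A.4, which uses only monotonicity, extends the equality to all laws. □
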